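# Sharp contact costs of cooperative invasion from balance equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak selection, Birth–death updating and averaged payoffs, a weighted six-site path can favor cooperation at benefit–cost ratios arbitrarily close to one. Chowdhury showed that, as $\epsilon\downarrow0$, reaching threshold $1+\epsilon$ requires a ratio of strongest to weakest contact asymptotic to $656\epsilon^{-2}$ for uniformly placed mutants and $4050\epsilon^{-3}$ for mutations at birth. For small $\epsilon$ the optimal design is unique and mirror-symmetric. The original proof checks polynomials with over 15,000 terms by computer. We give a proof that can be checked by hand. One argument covers both introduction rules and all their mixtures, and it improves the explicit global bounds. The same method recovers the companion contrast costs of the five-site path under uniform introduction, and of the four- and five-cycles under either rule.

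## I. Introduction

Unequal contacts can make a site hard to replace while it keeps replacing its neighbors. On a six-site path, two such sites each control a triple, and the triples compete almost as units. The weak-selection threshold $R$, the ratio $b/c$ above which cooperation is favored, then approaches one. The cost is a large *contrast*, the largest contact weight divided by the smallest.

Weak-selection thresholds on weighted graphs are determined by linear equations for pairs of sites [3–5]. Birth–death updating never favors cooperation at weak selection on isothermal graphs [6]. Chowdhury found the mechanism just described [2] and then determined its least contrast [1, Proposition 1].

The only earlier proof of that proposition known to us is the one in Ref. [1]. It solves the fifteen pair equations symbolically and compares coefficients of polynomials with 15,467 and 15,346 terms. A further check of every monomial controls derivatives, and mixtures of introduction rules need a separate analysis. The five-cycle uses polynomials with 25,765 terms in twelve order chambers.

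We estimate the solution of the pair equations without computing it. For an explicit function $F$ of the weights, we prove on the six-site path that $R-1>F/(1+2F)$ whenever the threshold exists. Reference [1] has $53/18$ in place of $2$. The same equations give $R-1=F+O(F^2)$ for small $F$. A short lemma on rational functions extends this estimate to derivatives, and convexity then identifies the optimum.

The function $F$, the leading constants and the plan of deducing symmetry from localization and uniqueness come from Ref. [1]. The positive splitting of the drift and the use of interval states and spanning forests appear in Refs. [1, 2]. Positivity of tree expansions is also a known way to bound sensitivities of Markov chains [8, 9]. Our contribution is the set of estimates that replaces the computer algebra. No result of Refs. [1, 2] is assumed.

Section II derives the threshold and the balance equations. Section III contains the complete six-site proof. The appendices prove the conclusions that Proposition 1 of Ref. [1] draws for the three smaller graphs.

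## II. The invasion experiment and its balance equations

### A. Contacts, introduction and threshold

The $N$ sites form a path or cycle with positive symmetric edge weights $w_{ij}$. Put

$$
s_i=\sum_jw_{ij},\quad P_{ij}=\frac{w_{ij}}{s_i},\quad \vartheta_i=\sum_kP_{ki},\quad \gamma_{ij}=\frac{w_{ij}}{s_is_j},\quad \kappa_{ij}=P_{ij}+P_{ji}.
$$

Site $i$ cooperates ($n_i=1$) or defects ($n_i=0$) and earns $f_i=-cn_i+b(Pn)_i$. It copies its trait onto $j$ at rate $\phi(\delta f_i)P_{ij}$, where $\phi(0)=\phi'(0)=1$. Dividing these rates by the total fecundity, as in Ref. [1], changes only the clock.

A single mutant appears at $i$ with probability $g_i/N$, where

$$
g_i=\zeta+(1-\zeta)\vartheta_i,\qquad 0\le\zeta\le1 .
$$

Uniform introduction is $\zeta=1$, and birth-associated introduction is $\zeta=0$. We write $\bar x=1-x$. Constants in $O(\cdot)$ and $\asymp$ never depend on the weights or on $\zeta$.

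The *time* of a set of mixed configurations means $\sum_ig_i\,\mathbb E_i[\text{duration spent in the set}]$. Here $\mathbb E_i$ refers to the neutral process ($\delta=0$) started from one cooperator at $i$. The cooperators always form an interval. Let $T_I$ be the time during which they occupy $I$ or its complement, so that $T_{23}$ refers to $I=\{2,3\}$. Let $D_{ij}$ be the time during which $n_i\ne n_j$. Define, with sums over edges,

$$
K=\sum\gamma_{ij}D_{ij},\qquad G=\sum G_{ij},\qquad
G_{ij}=\gamma_{ij}\bigl[\kappa_{ij}D_{ij}+\bar P_{ij}T_i+\bar P_{ji}T_j\bigr].\tag{1}
$$

The observable $\sum_in_i/s_i$ has drift $\sum\gamma_{ij}[\phi(\delta f_i)-\phi(\delta f_j)]$, summed over edges with $n_i=1$, $n_j=0$. On such an edge,

$$
f_i-f_j=b-c-b\Bigl(\sum_{k:\,n_k\ne n_i}P_{ik}+\sum_{k:\,n_k\ne n_j}P_{jk}\Bigr).
$$

Integrate the drift until absorption and differentiate at $\delta=0$. The fixation probability of a cooperator has derivative $[(b-c)K-bG]/(N\sum_is_i^{-1})$. Exchanging the traits gives the opposite derivative for a defector.

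Put $J=K-G$. A weighting is a *promoter* if $J>0$, and its threshold is $R=K/J$. The ratio $\Gamma=G/K$ is continuous at all positive weights. It equals $1-1/R$ for promoters and is at least one otherwise.

### B. Three forms of balance

Each mixed state is left as often as it is started in or entered:

$$
(\text{exit rate of }I)\,T_I=(g_i\text{ if }I=\{i\},\text{ else }0)+\sum_{I'}(\text{rate }I'\to I)\,T_{I'}.\tag{2}
$$

The same count for the event $n_i\ne n_j$ gives the usual pair equation,

$$
\sum_kP_{ki}(D_{ij}-D_{kj})+\sum_kP_{kj}(D_{ij}-D_{ik})=g_i+g_j\qquad(i\ne j).\tag{3}
$$

In particular $D_{ij}\ge(g_i+g_j)/(\vartheta_i+\vartheta_j)\ge1-\zeta/2$, because $\vartheta_i\le2$. For consecutive sites $h,i,j,k$ we have $D_{hj}=D_{hi}+D_{ij}-2T_i$, so Eq. (3) becomes

$$
\kappa_{ij}D_{ij}=g_i+g_j+P_{hi}(D_{hi}-2T_i)+P_{kj}(D_{jk}-2T_j).\tag{4}
$$

Terms beyond the end of a path are omitted.

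## III. Cost and geometry of the optimal six-site path

Normalize the weights to $(Q_L,q_L,1,q_R,Q_R)$ and put $\varrho=q_L^{-1}+q_R^{-1}$. Define

$$
F=3\varrho+\frac1{K_0}\Bigl(\frac{\Lambda_L}{Q_L}+\frac{\Lambda_R}{Q_R}\Bigr),\quad
K_0=\frac{2\zeta}{q_L+q_R}+\frac{\bar\zeta}{q_Lq_R},\quad
\Lambda_{L,R}=\frac{25+4\zeta}{3}+\frac{8\zeta\,q_{L,R}}{q_L+q_R}.\tag{5}
$$

At $\zeta=1$ and $\zeta=0$, $F$ is the corresponding comparison function of Ref. [1].

Primes denote mirror images. We abbreviate

$$
\alpha=P_{34},\quad\beta=P_{43},\quad\sigma=\alpha+\beta,\quad a=P_{23},\quad v=\frac{q_L}{Q_L}=\frac a{\bar a},\quad \gamma=\gamma_{12}=\frac1{Q_L(1+v)},
$$

and $A=D_{12}$, $B=D_{23}$, $D=D_{34}$. Since $\gamma_{23}=\gamma\bar\alpha=a\alpha$ and $\gamma_{34}=\alpha\beta$, Eq. (1) reads

$$
\begin{aligned}
K&=\alpha\beta D+K_L+K_R,\qquad K_L=\gamma(A+\bar\alpha B),\\
G&=G_{34}+G_L+G_R,\qquad\;\; G_{34}=\alpha\beta(\sigma D+\bar\alpha T_3+\bar\beta T_4),\\
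G_L&=\gamma\bigl[(2-a)A+\bar\alpha(a+\bar\alpha)B+(a+\bar a\bar\alpha)T_2+\alpha\bar\alpha T_3\bigr]\\
&\ge\gamma\bigl[(2-a)A+\bar\alpha^2B+\bar\alpha T_2\bigr].
\end{aligned}\tag{6}
$$

Inside the left triple, Eq. (3) gives

$$
\begin{aligned}
3A-\bar\alpha D_{13}&=3-\zeta+(a+\alpha)(A-\bar\zeta),\\
(2+a+\beta)B-D_{13}&=2+\beta D_{24}+\bar\zeta(a+\beta)+\alpha(B-\bar\zeta),\\
(1+\beta)D_{13}-\bar aB&=1+\zeta+\beta D_{14}+aA+\bar\zeta\beta,
\end{aligned}\tag{7}
$$

and Eq. (2) gives

$$
\begin{aligned}
(3-\alpha)T_2&=g_2+\beta T_{23},\\
(1+a+\beta)T_3&=g_3+T_{23}+a'T_{34},\\
(2-a+\sigma)T_{23}&=aT_2+\bar\alpha T_3+a'T_{234}.
\end{aligned}\tag{8}
$$

With $y=2\zeta q_L/(q_L+q_R)$, we shall compare $D,A,B,T_2$ with

$$
d=\frac{2\zeta}\sigma+\bar\zeta,\qquad A_0=\frac{7+\zeta}3+y,\qquad B_0=3+\zeta+2y,\qquad T_0=\frac{2-\zeta}3 .
$$

Note that $2A_0+B_0+T_0=\Lambda_L$ and $g_3+g_4=\sigma d+\bar\zeta(a+a')$. From $\alpha=\bar\alpha/q_L$ and $\beta=\bar\beta/q_R$,

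$$
\bar\sigma\varrho\le\sigma\le\varrho,\qquad \bar\sigma K_0\le\alpha\beta d\le K_0,\qquad \beta d\ge\bar\beta y.\tag{9}
$$

### A. Two linear estimates give the global bound

For all positive weights and all $\zeta\in[0,1]$,

$$
K<(3+1/F)\,G.\tag{10}
$$

*Proof.* **Upper bound on $K$.** By Eq. (6),

$$
K_L-2G_L\le\gamma\bigl[-(3-2a)A+(2\alpha-1)\bar\alpha B-2\bar\alpha T_2\bigr].\tag{11}
$$

This is negative, because Eq. (4) on edge 12 gives $(2-a)A>\bar\alpha(B-2T_2)$. If $\sigma\ge1/2$, then also $\alpha\beta D\le2G_{34}$, so $K<2G$ and we are done.

Assume from now on that $\sigma<1/2$. Equation (4) on edge 34 is

$$
\sigma(D-d)=a(\bar\zeta+B-2T_3)+a'(\bar\zeta+B'-2T_4).\tag{12}
$$

Since $\alpha\beta a/\sigma\le\gamma\bar\alpha$ and $\bar\zeta\le A$, it gives $\alpha\beta(D-d)\le K_L+K_R$. Equation (11) also shows that $K_L-2G_L+(1-2\sigma)K_L\le0$. Together with $G_{34}\ge\sigma\alpha\beta D$, these facts give

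$$
K\le2G+(1-2\sigma)\alpha\beta d.\tag{13}
$$

**Pairs across the central edge.** We claim that $D_{ij}\ge d$ whenever $i\le3<j$. Apply Eq. (3) to the pair of this kind with least $D_{ij}$. Terms leading to another such pair are nonpositive. The remaining terms have total rate $\lambda=\beta\mathbf 1_{i=3}+\alpha\mathbf 1_{j=4}$, so $\lambda D_{ij}\ge g_i+g_j>0$. Since $\lambda\le\min(\sigma,\vartheta_i+\vartheta_j)$, we have $g_i+g_j\ge\lambda d$, and the claim follows.

**The central part of $G$.** As $q_R>1$ and $y\le2\zeta$, we have $q_LK_0\le y+\bar\zeta\le\Lambda_L/8$. Hence

$$
F\ge3\sigma+8v+8v'.\tag{14}
$$

Equation (8) gives $T_{23}\ge\bar\alpha T_3/(2+\sigma)\ge\frac12(1-\alpha-\sigma/2)T_3$, and then

$$
T_3\ge\frac{2g_3}{1+2a+5\sigma/2}\ge\frac{2g_3}{1+F}.
$$

Use the mirror bound, $D\ge d$, $g_3+g_4\ge\sigma d$ and Eq. (9) to obtain

$$
G_{34}\ge\frac{\bar\sigma^2}{1+F}\,3\varrho\,\alpha\beta d.\tag{15}
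$$

**The outer parts of $G$.** The right sides of Eq. (7) are at least $3-\zeta$, $\;2+\beta d$ and $1+\zeta+\beta d+a\bar\zeta$. The last two equations have a nonnegative inverse matrix and determinant

$$
\Delta=1+2a+3\beta+a\beta+\beta^2\le(1+2a+2\beta)/\bar\beta .
$$

Cramer's rule gives $\Delta B\ge3+\zeta+2\beta d$ and $\Delta D_{13}\ge4+2\zeta+3\beta d$. With Eq. (9) and the first lines of Eqs. (7) and (8), this yields

$$
B\ge\bar\beta B_0/\Delta,\qquad A\ge\bar\alpha\bar\beta A_0/\Delta,\qquad T_2\ge g_2/3\ge\bar\alpha T_0 .
$$

Insert these in Eq. (6), using $1-a/2\ge1/(1+a)$ and $(1+v)(1+a)=1+2v$:

$$
G_L\ge\frac{\bar\alpha^2\bar\beta^2}{(1+2v)(1+2a+2\beta)}\frac{\Lambda_L}{Q_L}\ge\frac{\bar\sigma^2}{1+F}\frac{\Lambda_L}{Q_L}.\tag{16}
$$

For the last step, $\beta<1/2$ and $a(1+2v)\le2v$ bound the denominator by $1+2\beta+8v\le1+F$.

Add Eqs. (15), (16) and the mirror image of Eq. (16). Since $\alpha\beta d\le K_0$ and $\bar\sigma^2>1-2\sigma$,

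$$
G>(1-2\sigma)\,\alpha\beta d\,\frac F{1+F}.
$$

Substitution in Eq. (13) proves Eq. (10). ∎

### B. The bound is sharp to first order

Whenever $F$ is below a sufficiently small absolute constant,

$$
\Gamma=F+O(F^2).\tag{17}
$$

*Proof.* By Eq. (10), only the upper bound is needed. Equation (14) gives $\sigma,a,a'=O(F)$, and so $\beta d=y+O(F)$.

Let $M=\max(A,B,A',B')\ge1/2$. Every $T_I$ in Eq. (8) is at most $M$. The triangle inequality bounds $D_{13}$, $|D_{14}-D|$ and $|D_{24}-D|$ by $2M$. Equation (12) gives $\beta D=y+O(FM)$. Up to errors $O(FM)$, Eq. (7) therefore reads

$$
3A-D_{13}=3-\zeta,\qquad 2B-D_{13}=2+y,\qquad D_{13}-B=1+\zeta+y .
$$

Thus $(A,B)=(A_0,B_0)+O(FM)$, and likewise on the right. It follows that $M\le8+O(FM)$, so $M=O(1)$.

Equation (8) now gives $T_2=T_0+O(F)$ and $T_3\le2g_3+O(a+a')$. By Eqs. (6) and (12),

$$
G_L\le\frac{\Lambda_L+O(F)}{Q_L},\qquad G_{34}\le\alpha\beta\,[3\sigma d+O(a+a')].
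$$

Since $\alpha\beta a\le\beta/Q_L$, we get $G\le[1+O(F)]K_0F$. Finally, $K\ge\alpha\beta d\ge\bar\sigma K_0$. ∎

### C. Positivity controls the derivatives

Fix a degree $n$ and a compact box $\mathcal B\subset(0,\infty)^4$ with nonempty interior. Let $U,V$ be polynomials of degree at most $n$, where $V\ne0$ has nonnegative coefficients. Then

$$
\|U/V\|_{C^2(\mathcal B)}\le \mathrm{const}(n,\mathcal B)\,\|U/V\|_{C^0(\mathcal B)}.\tag{18}
$$

*Proof.* Scale both polynomials so that the coefficients of $V$ sum to one. On $\mathcal B$, $V$ is then bounded above and away from zero, and its derivatives are bounded. All norms on polynomials of degree at most $n$ are equivalent, so $\|U\|_{C^2}$ is at most a constant times $\|U/V\|_{C^0}$. Apply the quotient rule. ∎

This applies to $\Gamma-F$. By the all-minors matrix-tree theorem [7], each expected occupation time of a finite absorbing chain is a quotient of polynomials in the transition rates with nonnegative coefficients. Such quotients are closed under sums, products and division, and each $\bar P_{ij}$ is zero or another entry of $P$. So Eqs. (1) and (5) express $\Gamma$ and $F$ as such quotients in the weights, with degrees bounded independently of $\zeta$. Their difference has the form required in Eq. (18). Rescaling or inverting variables preserves this form.

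### D. Convexity fixes the optimal contacts

Put $q=2/\varrho$, $\omega=4q_Lq_R/(q_L+q_R)^2\le1$ and $C_\zeta=\Lambda_L+\Lambda_R=(50+32\zeta)/3$. A design of contrast at most $H$ has $Q_L,Q_R\le H$, so

$$
F\ge\frac6q+\frac{C_\zeta\,q^2}{\omega H(\bar\zeta+\zeta q)},\tag{19}
$$

with equality when $Q_L=Q_R=H$. Set $q=x/\epsilon$. For small $\epsilon$, the least contrast compatible with $F\le\epsilon$ is

$$
\mathcal H(\epsilon)=\min_{x>6}\frac{C_\zeta\,x^3}{\epsilon^2(x-6)(\bar\zeta\epsilon+\zeta x)}.\tag{20}
$$

The derivative in $x$ has the sign of $\zeta x(x-12)+2\bar\zeta\epsilon(x-9)$. The minimizer is the unique positive zero $x_\zeta$ of this expression, and it lies in $[9,12]$. Hence $\mathcal H(\epsilon)\asymp\epsilon^{-2}(\epsilon+\zeta)^{-1}$ and

$$
\mathcal H(\epsilon+O(\epsilon^2))=\mathcal H(\epsilon)[1+O(\epsilon)].\tag{21}
$$

**The exact minimizer.** Suppose $H=\mathcal H(\epsilon)[1+O(\epsilon)]$ and $\epsilon$ is small. Among designs of contrast at most $H$, $\Gamma$ then has exactly one minimizer, namely

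$$
(H,q_*,1,q_*,H),\qquad q_*=x_\zeta/\epsilon+O(1),\qquad\Gamma=\epsilon+O(\epsilon^2).\tag{22}
$$

*Proof.* A minimizer exists by compactness. The trial design $(H,x_\zeta/\epsilon,1,x_\zeta/\epsilon,H)$ has $\Gamma=\epsilon+O(\epsilon^2)$. By Eq. (10), every minimizer therefore has $F\le2\epsilon$. This forces $q_L,q_R\ge1/\epsilon$ and

$$
H\ge Q_L,Q_R\ge\frac4{\epsilon K_0}\ge\frac{2\max(q_L,q_R)}{\epsilon(\epsilon+\zeta)} .
$$

So the coordinates

$$
z=\Bigl(\frac1{\epsilon q_L},\frac1{\epsilon q_R},\frac{Q_L}H,\frac{Q_R}H\Bigr)
$$

of every minimizer lie in a fixed box $\mathcal B=[1/m,1]^4$, and we may take $m>12$. For small $\epsilon$, every point of $\mathcal B$ has contrast at most $H$. Each term of $F$ is $\asymp\epsilon$ there. Equations (17) and (18) give

$$
\|\Gamma-F\|_{C^2(\mathcal B)}=O(\epsilon^2).
$$

The derivatives of $F$ in $z_3,z_4$ are negative and of order $\epsilon$. The same holds for $\Gamma$, so every minimizer has $z_3=z_4=1$. On that face $F=3\epsilon(z_1+z_2)+\psi$, where $\psi=C_\zeta/(HK_0)\asymp\epsilon$ and

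$$
\log\psi=\text{const}+\log(z_1^{-1}+z_2^{-1})-\log[2\zeta+\bar\zeta\epsilon(z_1+z_2)].
$$

The last term, with its minus sign, is convex. The middle term has Hessian form

$$
\frac{\xi_1^2}{z_1^2}+\frac{\xi_2^2}{z_2^2}-\frac{(\xi_1+\xi_2)^2}{(z_1+z_2)^2},
$$

which is positive definite by Cauchy–Schwarz. Since $\nabla^2\psi\ge\psi\,\nabla^2\log\psi$, the Hessians of $F$ and $\Gamma$ on the face are at least a fixed positive multiple of $\epsilon$. The minimizer is therefore unique. Reversal of the path preserves $\Gamma$, so $q_L=q_R$.

If $H=\mathcal H(\epsilon)$, the trial point minimizes $F$ on the face, and $\nabla F=0$ there. Changing $H$ by a factor $1+O(\epsilon)$ leaves $\nabla\Gamma=O(\epsilon^2)$ at that point. The Hessian bound puts the minimizer within $O(\epsilon)$ of it, which gives Eq. (22). ∎

### E. The sharp costs

**Proposition 1 (Global bound and least contrast on the six-site path).** *Consider the model of Sec. II with weights $(Q_L,q_L,1,q_R,Q_R)$ and any $\zeta\in[0,1]$.*

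*(a) Every promoter satisfies*

$$
R-1>\frac F{1+2F}.
$$

*If $R\to1$, then $q_L,q_R\to\infty$ and $(q_L+q_R)/Q_{L,R}\to0$. For $0<\epsilon<1/2$, a promoter with $R\le1+\epsilon$ and contrast at most $H$ obeys*

$$
H>\frac{656}\omega\Bigl(\frac1\epsilon-2\Bigr)^2\quad(\zeta=1),\qquad
H>\frac{4050}\omega\Bigl(\frac1\epsilon-2\Bigr)^3\quad(\zeta=0).
$$

*(b) There is $\epsilon_0>0$, independent of $\zeta$, with the following property. For $0<\epsilon<\epsilon_0$, exactly one normalized promoter has least contrast subject to $R\le1+\epsilon$. It is $(H_{\min},q_*,1,q_*,H_{\min})$, where, uniformly in $\zeta$,*

$$
H_{\min}=\frac{(50+32\zeta)\,x_\zeta^3}{3\epsilon^2(x_\zeta-6)(\bar\zeta\epsilon+\zeta x_\zeta)}\,[1+O(\epsilon)],\qquad q_*=\frac{x_\zeta}\epsilon+O(1).
$$

*In particular, $H_{\min}=656\epsilon^{-2}+O(\epsilon^{-1})$ at $\zeta=1$, and $H_{\min}=4050\epsilon^{-3}+O(\epsilon^{-2})$ at $\zeta=0$.*

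*(c) For $\zeta=1$ and every sufficiently large cap $H$, the least threshold is $1+4\sqrt{41/H}+O(H^{-1})$. It is attained only at $(H,q_H,1,q_H,H)$, with $q_H=3\sqrt{H/41}+O(1)$.*

*Proof.* (a) The first bound is Eq. (10), since $R-1=G/(K-G)$. If $R\to1$, then $F\to0$ and $\varrho\to0$. Eventually $K_0(q_L+q_R)=2\zeta+\bar\zeta\varrho\le2$, so $F\ge4(q_L+q_R)/Q_{L,R}$.

The target $R\le1+\epsilon$ gives $1/F>1/\epsilon-2$. By the arithmetic–geometric mean (AM–GM) inequality, Eq. (19) gives $F^2\ge656/(\omega H)$ at $\zeta=1$ and $F^3\ge4050/(\omega H)$ at $\zeta=0$.

(b) By (a), $H_{\min}\ge\mathcal H(\epsilon/(1-2\epsilon))$. By Eq. (17), $H_{\min}\le\mathcal H(\epsilon-L\epsilon^2)$ for a large constant $L$. Equation (21) gives the stated value, which is attained by compactness.

At this cap, Eq. (22) describes the unique minimizer of $\Gamma$. Its threshold is exactly $1+\epsilon$, since otherwise both outer weights could be lowered. Hence no other design meets the target.

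(c) Apply Eq. (22) with $\epsilon=\sqrt{656/H}$ and $x_1=12$. ∎

Since $2<53/18$, Proposition 1 contains every six-site assertion of Ref. [1, Proposition 1]. The remaining conclusions of that proposition concern smaller graphs.

**Proposition 2 (Costs on the smaller graphs).** *In each case with a numerical entry below, every promoter has $R>R_*$. As $\epsilon\downarrow0$, the least contrast for $R\le R_*+\epsilon$ is that entry times $\epsilon^{-3}[1+O(\epsilon)]$.*

| Graph | $R_*$ | Uniform | Birth-associated |
|---|---|---|---|
| Five-site path | $7$ | $496008$ | – |
| Four-cycle | $3$ | $10368$ | $103680$ |
| Five-cycle | $3/2$ | $185625/512$ | $12841875/2432$ |

*For either rule and sufficiently small $\epsilon$, the five-cycle optimizer is unique up to scale and cycle symmetries, and has the form $(1,q,H,H,q)$.*

*Proof.* Appendix A treats the path, and Appendix B treats the cycles. ∎

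Reference [1] obtains these conclusions from auxiliary finite-weight inequalities on the smaller graphs, which we neither use nor reprove. The dash marks a case with no promoters [2], and hence no cost to determine.

## IV. Discussion

Two features make the six-site proof short. The deficit $G$ is a sum of nonnegative times, so local balance equations bound it from below at all weights. The denominators also have nonnegative coefficients, so estimates on values extend to derivatives. This removes the need for coordinates that stay regular at the singular limit, even when $\zeta$ and $\epsilon$ vanish together.

As in Ref. [1], $\epsilon_0$ is not made explicit. We do not claim that the constant $2$ in Proposition 1(a) is optimal. The results of Ref. [1] on promotion onsets, waiting times and finite selection are separate questions and are not treated here.

## Appendix A: The five-site path

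Take $\zeta=1$. After reversal and rescaling, the weights are $(w_{12},1,q,Q)$ with $q\ge1$. In this appendix put

$$
a=P_{23},\quad\beta=P_{32}\le\tfrac12,\quad\ell=a/\beta,\quad\eta=\gamma_{45}/\gamma_{12},\quad a'=P_{43}=\bar\beta\ell\eta,
$$

and $A=D_{12}$, $B=\beta D_{23}$, $B'=\bar\beta D_{34}$, $A'=D_{45}$. Equation (1) gives

$$
\begin{aligned}
K/a&=A+B+\eta(A'+B'),\qquad J/a=j+\eta j'-(1+\eta)\beta\bar\beta T_3,\\
j&=(\bar a-\beta)B-\bar aA-(a+\bar a\beta)T_2 .
\end{aligned}
$$

The expression for $j'$ has $(a',\bar\beta,A',B',T_4)$ in place of $(a,\beta,A,B,T_2)$. Equation (4) gives

$$
\begin{aligned}
(2-a)A&=2+B-2\beta T_2,&(1+\ell)B&=2+A-2T_2+\ell\eta B'-2a'T_3,\\
(2-a')A'&=2+B'-2\bar\beta T_4,&(1+\ell\eta)B'&=2+A'-2T_4+\ell B-2aT_3 .
\end{aligned}\tag{A1}
$$

Put $S=B-\eta B'$. The first row and the balance $(2+\beta)T_2=1+a'T_{23}$ combine to give

$$
(1+2\ell)S+\eta B'=4+aA-2a'T_{23}-4a'T_3.\tag{A2}
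$$

**Localization.** By Eq. (A1), $A\ge1+B/2-\beta T_2$, so $j\le(\bar a/2-\beta)B-\bar a$. Likewise $j'\le-(1/2-\beta)B'$. If $J>0$, then $\bar a/2>\beta$ and $J/a\le(\bar a/2-\beta)S-\bar a$. Hence $S>2$, and, using $T_2\le A$,

$$
J/a\le S/2-1-\beta S,\qquad K/a\ge1+\tfrac32S+2\eta B'-\beta A .
$$

Equation (A2) gives $S\le4/(1+2\ell)+\beta A/2$, and Eq. (A1) gives $A\le2+B\le2S+\eta B'$. Therefore

$$
\frac{K-7J}a\ge8-2S+7\beta S+2\eta B'-\beta A\ge\frac{16\ell}{1+2\ell}+3\beta S+\eta B'>0 .
$$

If $R\le7+\epsilon$, the left side is at most $\epsilon S/2$. Thus $\beta=O(\epsilon)$ and $\eta B'=O(\epsilon S)$. The upper bounds on $S$ and $A$ then give $S=O(1)$. Since $B'\ge1/4$, we conclude that $\beta,\ell,\eta=O(\epsilon)$.

**Expansion.** Assume only that $\beta,\ell,\eta=O(\epsilon)$, so $a,a'=O(\epsilon^2)$. Dropping the $T$ terms in Eq. (A1) shows that $A,B,A',B'$ are bounded. Hence so is every $T_I$ with $I\subset\{2,3,4\}$. Up to $O(\epsilon)$, Eq. (2) reads

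$$
\begin{gathered}
2T_2=3T_4=1,\qquad3T_{23}=T_{234},\qquad4T_{234}=T_{23},\\
T_3=1+T_{23}+T_{34},\qquad2T_{34}=T_3+T_{234}.
\end{gathered}
$$

With Eq. (A1), this gives $(T_2,T_3,T_4,A',B')=(\frac12,2,\frac13,\frac83,4)+O(\epsilon)$. Up to $O(\epsilon^2)$, Eqs. (A1) and (A2) then give $B=4-8\ell$ and $A=3-4\ell-\beta/2$, so

$$
K/a=7-12\ell-\tfrac12\beta+\tfrac{20}3\eta,\qquad J/a=1-4\ell-6\beta-3\eta .
$$

Consequently

$$
R-7=\tfrac{83}2\beta+16\ell+\tfrac{83}3\eta+O(\epsilon^2),\qquad\beta\ell\eta=\bar a'/Q .
$$

AM–GM gives $H\ge Q\ge496008\,\epsilon^{-3}[1-O(\epsilon)]$. Setting each of the three terms equal to $(\epsilon-L\epsilon^2)/3$, with $L$ large, meets the target with contrast $Q$ and matches this bound. ∎

## Appendix B: The four- and five-cycles

Take $\zeta\in\{0,1\}$ and normalize $w_{12}=1$. In this appendix put

$$
\alpha=P_{12},\quad\beta=P_{21},\quad\sigma=\alpha+\beta,\quad a=P_{32},\quad a'=P_{N1},\quad D=D_{12},\quad X=T_{23}.
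$$

The mirror exchanges sites 1 and 2. We often use $\gamma_{23}\alpha=\gamma_{12}a$. With $Y_{ij}=D_{ij}-T_i-T_j\ge0$, Eq. (1) gives $J=\sum J_{ij}$, where

$$
J_{ij}=\gamma_{ij}\bigl[(1-\kappa_{ij})Y_{ij}-P_{ji}T_i-P_{ij}T_j\bigr]\le\gamma_{ij}Y_{ij}.\tag{B1}
$$

### 1. Estimates near a weak contact

We shall show that every promoter with $R\le R_*+\epsilon$ can be labeled so that

$$
\sigma,a,a'=O(\epsilon),\qquad\gamma_eD_e=O(\epsilon)\,\gamma_{12}D\quad\text{for all edges }e\ne12.\tag{B2}
$$

First we record some consequences. Call a mixed state *inner* if sites 1 and 2 agree, so that it is an interval in $\{3,\dots,N\}$. When $\sigma,a,a'$ are small, each such interval shrinks at rate at least $1/2$. An excursion through inner states therefore has bounded mean duration. The inflow from other states is at most $\sigma D$, so inner times are $O(1+\sigma D)$. In particular $D_e=O(D)$, and the second part of Eq. (B2) holds whenever $\gamma_e=O(\epsilon)\gamma_{12}$.

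Under Eq. (B2), $a/2\le aD_{23}=O(\sigma\epsilon D)$, and similarly for $a'$. Equation (4) gives $\sigma D=g_1+g_2+O(\sigma\epsilon D)$. There are two cases.

- For $\zeta=1$, $D=(2/\sigma)[1+O(\epsilon)]$ and $g_2=\sigma D/2+O(\epsilon^2D)$. Inner times are $O(\epsilon D)$.
- For $\zeta=0$, $D=1+O(\epsilon)$ and $g_2=\alpha D+O(\epsilon^2D)$. Inner times are within $O(\epsilon)$ of the solution of their balance equations at $\sigma=a=a'=0$.

In both cases $J=J_{12}+O(\epsilon\gamma_{12}D)$, since $|J_e|\le\gamma_eD_e$.

### 2. The four-cycle

**Localization.** Here $Y_{12}=Y_{34}=X$ and $Y_{23}=Y_{41}=T_{34}$. Write $K-3J=\sum W_{ij}$, where

$$
W_{ij}=\gamma_{ij}\bigl[(3\kappa_{ij}-2)Y_{ij}+(1+3P_{ji})T_i+(1+3P_{ij})T_j\bigr].
$$

Equation (2) expresses each $T_i$ as a nonnegative combination of $g_i$, $X$ and $T_{34}$. The coefficient of $X$ is $\bar a'/(1+\alpha+a)$ in $T_2$, and at least $\alpha/(3-\beta)$ in $T_3$.

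Charge to edge 12 the multiples of $X$ arising from $W_{12}$, from $T_3$ in $W_{23}$, and from $T_4$ in $W_{41}$. Their sum, divided by $\gamma_{12}X$, is at least

$$
\begin{aligned}
&3\sigma-2+\frac{(1+3\alpha)\bar a'}{1+\alpha+a}+\frac{(1+3\beta)\bar a}{1+\beta+a'}+\frac{(4-3\beta)a}{3-\beta}+\frac{(4-3\alpha)a'}{3-\alpha}\\
&\quad\ge2\sigma-2+2\bar a\bar a'+\tfrac43(a+a')=2\sigma+\tfrac13(a+a')-(a\bar a'+a'\bar a).
\end{aligned}
$$

The other multiples of $X$ are charged in the same way to edge 34. The negative term

$$
\Omega=\gamma_{12}(a\bar a'+a'\bar a)=\frac{w_{12}w_{34}(w_{23}+w_{41})}{s_1s_2s_3s_4}
$$

is the same for both edges. It is at most $\gamma_{12}\kappa_{34}$, and by symmetry at most $\gamma_{34}\sigma$. AM–GM gives $2\Omega\le\gamma_{12}\sigma+\gamma_{34}\kappa_{34}$. The total coefficient of $X$ is thus at least

$$
\gamma_{12}\bigl[\sigma+\tfrac13(a+a')\bigr]+\gamma_{34}\bigl[\kappa_{34}+\tfrac13(2-\sigma)\bigr].\tag{B3}
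$$

The rotated bound holds for $T_{34}$, so $K>3J$.

Suppose $R\le3+\epsilon$. By Eq. (B1), we can label the sites so that expression (B3) is at most $\epsilon(\gamma_{12}+\gamma_{34})$ and $\eta=\gamma_{34}/\gamma_{12}\le1$. Then $\sigma,a,a',\eta=O(\epsilon)$.

**Expansion.** Assume only these last four bounds. Since $\gamma_{23}=\gamma_{34}\bar\beta/\bar a'$, the three edges other than 12 have $\gamma_e=\eta\gamma_{12}[1+O(\epsilon)]$. So Eq. (B2) holds and $a,a'=O(\epsilon^2)$.

Up to $O(\epsilon^2D)$, we have $(1+\alpha)T_2=g_2+X$ and $(1+\beta)T_1=g_1+X$. Hence, with relative errors $O(\epsilon)$,

$$
D=3X,\qquad J=\gamma_{12}X,\qquad\sum_{e\ne12}W_e=\eta\gamma_{12}(6X+2T_{34}+8T_3+8T_4),
$$

while $W_{12}=\gamma_{12}X[8\sigma+O(\epsilon^2)]$. For $\zeta=0$ the limiting inner equations are $3T_3=3T_4=2+T_{34}$ and $2T_{34}=T_3+T_4$. All three times equal one, and $X=1/3+O(\epsilon)$. Therefore

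$$
R-3=8\alpha+8\beta+E\eta+O(\epsilon^2),\qquad\alpha\beta\eta=\bar a\bar a'/w_{34},
$$

with $E=6$ for $\zeta=1$ and $E=60$ for $\zeta=0$. AM–GM gives $H\ge1728E\,\epsilon^{-3}[1-O(\epsilon)]$. The design $(1,q,Q,q)$ with $q=24/\epsilon$ and $Q=1728E\,\epsilon^{-3}(1+L\epsilon)$ meets the target for large $L$. ∎

### 3. The five-cycle

Put $p=P_{43}$ and $X'=T_{51}$, so $Y_{12}=X+X'$. The mirror exchanges $p$ and $\bar p$. Write $2K-3J=\sum W_{ij}$, where now

$$
W_{ij}=\gamma_{ij}\bigl[(3\kappa_{ij}-1)Y_{ij}+(2+3P_{ji})T_i+(2+3P_{ij})T_j\bigr].
$$

We use the following cases of Eq. (2) and their mirror images:

$$
\begin{aligned}
(1+\alpha+a)T_2&=g_2+pX+a'T_{345},\\
(\sigma+\bar a+p)X&=\bar\beta T_2+\bar a'X'+aT_3+a'T_{45},\\
(1+\bar\beta+p)T_3&=g_3+\alpha X+\bar a'T_{34}.
\end{aligned}\tag{B4}
$$

The first line gives $\bar\beta T_2\ge(p-\sigma-a)X$. The second then gives $(1+2\sigma)X\ge\bar a'X'$. Together with the mirror bound and the third line, this yields

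$$
X'-X\le a'X'+2\sigma X,\qquad X-X'\le aX+2\sigma X',\qquad3\gamma_{23}T_3\ge\gamma_{12}aX.\tag{B5}
$$

**Localization.** Call an edge *weak* if $\kappa_e<2/5$. Adjacent edges cannot both be weak, and every other edge has $W_e\ge\gamma_eD_e/5$. Suppose edge 12 is weak. By Eq. (B4),

$$
W_{23}\ge\gamma_{12}a\Bigl[\frac{2T_2}\alpha+\frac{2+3\bar\beta}{1+\bar\beta+p}X\Bigr]\ge\tfrac73\gamma_{12}a\,(2T_2+\bar pX).
$$

Using the mirror bound and the first line of Eq. (B4),

$$
\frac{W_{12}+\frac37(W_{23}+W_{51})}{\gamma_{12}}\ge3\sigma Y_{12}+(2p-1)(X-X')+a\bar pX+a'pX'\ge\sigma Y_{12}.
$$

For the last step, take $p\le1/2$ by symmetry and use Eq. (B5) with $1-2p\le\bar p$. Each edge adjoins at most two weak edges, so

$$
2K-3J\ge\sum_{e\text{ weak}}\kappa_e\gamma_eY_e+\frac1{35}\sum_{e\text{ not weak}}\gamma_eD_e>0.\tag{B6}
$$

Suppose $R\le3/2+\epsilon$, and label the sites so that edge 12 maximizes $\gamma_eY_e$. By Eq. (B1), the left side of Eq. (B6) is at most $10\epsilon\gamma_{12}Y_{12}$. For small $\epsilon$, edge 12 is therefore weak and $\sigma=O(\epsilon)$. Its two neighbors have $\gamma_eD_e=O(\epsilon)\gamma_{12}Y_{12}$.

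Equation (B5) gives, in turn, $aX+a'X'=O(\epsilon)Y_{12}$, then $X-X'=O(\epsilon)Y_{12}$, and then $a,a'=O(\epsilon)$. So edges 34 and 45 are not weak, and Eq. (B2) follows from Eq. (B6).

**Expansion.** Assume Eq. (B2). Up to $O(\epsilon D)$, Eq. (B4) gives $T_2=pX$, $T_1=\bar pX$ and $X'=X$. Thus $D=3X$ and $J=2\gamma_{12}X$, with relative errors $O(\epsilon)$.

Terms bounded by $aD_{23}$ or $a'D_{51}$ are $O(\epsilon^2X)$. To that accuracy, $g_1+g_2=3\sigma X$ and

$$
\begin{gathered}
T_2=g_2+pX-\alpha pX,\qquad T_1=g_1+\bar pX'-\beta\bar pX,\\
X-X'=g_2-\sigma(1+p)X+(a-a')X .
\end{gathered}
$$

Substitution gives

$$
\begin{aligned}
\frac{W_{12}}{\gamma_{12}X}&=12\sigma+\alpha p+\beta\bar p+(2p-1)\frac{X-X'}X+O(\epsilon^2)\\
&=4\alpha\mathcal A(p)+4\beta\mathcal A(\bar p)+(2p-1)(a-a')+O(\epsilon^2).
\end{aligned}\tag{B7}
$$

Here $\mathcal A(\frac12+u)=\frac{25}8+ku-\frac12u^2$, with $k=1/4$ for $\zeta=1$ and $k=1$ for $\zeta=0$.

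Put $\eta=1/(s_4\gamma_{12})$. Then $\gamma_{34}=\bar a\eta\gamma_{12}$ and $\gamma_{23}=\bar\beta\gamma_{34}/p$. Since $D_{34}\ge X$, Eq. (B2) gives $\eta=O(\epsilon)$. With relative error $O(\epsilon)$,

$$
\frac{W_{23}+W_{34}}{\eta\gamma_{12}}=\frac{2T_2}p+(2+3p)X+\Bigl[\frac{2T_{345}+2T_{34}+5T_3}p+(2+3p)(T_{45}+T_3)+5T_4\Bigr].\tag{B8}
$$

Let $\Sigma$ be the bracket plus its mirror image. It contains only inner times. For $\zeta=0$ their limiting equations are

$$
\begin{aligned}
(2+p)T_3&=1+p+T_{34},&3T_4&=2+T_{34}+T_{45},\\
2T_{345}&=\bar pT_{34}+pT_{45},&(2+\bar p)T_{34}&=T_3+pT_4+T_{345},
\end{aligned}
$$

and their mirror images. Set $\pi=p\bar p$, $T_3=1-t$ and $T_5=1-t'$. The first three equations express every time through $t$ and $t'$. The fourth becomes $(24+5\pi)t-5p(2+\bar p)t'=9-14p$. Together with its mirror image, it gives

$$
t=\frac{36-41p-20\pi}{96+15\pi}.
$$

The limiting value of $\Sigma$ is therefore

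$$
\begin{aligned}
\Sigma_0&=\frac8\pi+\frac{82}3-\Bigl\{t\Bigl(\frac{11}p+\frac{65+7p}3+3\pi\Bigr)+\text{mirror}\Bigr\}\\
&=\frac{372/\pi+3206+1039\pi+120\pi^2}{96+15\pi}.
\end{aligned}
$$

The numerator decreases on $0<\pi\le1/4$, so $\Sigma_0$ is least at $p=1/2$, where it equals $945/19$. Define $E(p)=11/4$ for $\zeta=1$ and $E(p)=11/4+3\Sigma_0/4$ for $\zeta=0$, and put

$$
F_5=\frac{\mathcal A(p)}{w_{51}}+\frac{\mathcal A(\bar p)}{w_{23}}+E(p)\frac{w_{23}w_{51}}{w_{34}+w_{45}} .
$$

If $\eta/\pi=O(\epsilon)$, then $a,a'=O(\epsilon^2)$. Adding Eqs. (B7), (B8) and the mirror image of Eq. (B8), with their prefactors, gives

$$
R-\tfrac32=F_5+O(\epsilon^2).\tag{B9}
$$

For $\zeta=0$ this condition follows from Eq. (B2), because $D=O(1)$ and $D_{23},D_{51}\ge1/2$.

For $\zeta=1$ the lower bound $R-3/2\ge F_5-O(\epsilon^2)$ holds without the condition. Indeed, $T_2\ge pX[1-O(\epsilon)]$. By Eq. (B5), the terms with $T_3$ in $W_{23}$ and $T_5$ in $W_{51}$ outweigh the term $(2p-1)(a-a')$ in Eq. (B7).

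**Optimization.** For $p=\frac12+u$,

$$
\mathcal A(p)\mathcal A(\bar p)\max(p,\bar p)\ge\tfrac12\bigl(\tfrac{25}8\bigr)^2\bigl(1-\tfrac12u^2\bigr)(1+2|u|)\ge\tfrac12\bigl(\tfrac{25}8\bigr)^2(1+|u|).
$$

AM–GM therefore gives

$$
F_5^3\ge\frac{h_5\,(1+|u|)}{\max(w_{34},w_{45})},\qquad h_5=\tfrac{27}2\bigl(\tfrac{25}8\bigr)^2E\bigl(\tfrac12\bigr).\tag{B10}
$$

The values $E(\frac12)=11/4$ and $761/19$ give the constants in Proposition 2. By Eq. (B9), the design $(1,q,H,H,q)$ with $q=75/(8\epsilon)$ and $H=h_5\epsilon^{-3}(1+L\epsilon)$ meets the target for large $L$. Hence $H_{\min}=h_5\epsilon^{-3}[1+O(\epsilon)]$.

At $H=H_{\min}$, every feasible design must approach equality in Eq. (B10) as $\epsilon\to0$. In the labeling above,

$$
z=\Bigl(\frac1{\epsilon w_{51}},\frac1{\epsilon w_{23}},\frac{w_{34}}H,\frac{w_{45}}H\Bigr)\longrightarrow\Bigl(\frac8{75},\frac8{75},1,1\Bigr).
$$

Each such design has $R=3/2+\epsilon$, since otherwise $w_{34}$ and $w_{45}$ could be lowered. So each minimizes $\Gamma$ under the cap.

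On a small fixed box around the limit point, Eqs. (B9) and (18) give $\Gamma=\frac13+\frac49F_5+O(\epsilon^2)$ in $C^2$. At the limit point, $F_5$ is symmetric in $z_3,z_4$ and decreases when both increase. Both derivatives are thus negative and of order $\epsilon$ on a small enough box, which forces $z_3=z_4=1$.

On that face, $F_5/\epsilon=\frac{25}8(z_1+z_2)+\nu/(z_1z_2)$ with $\nu\asymp1$. Its Hessian is uniformly positive definite, so the minimizer of $\Gamma$ is unique. Reflection gives $w_{23}=w_{51}$. ∎
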